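\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hW}{\widehat{W}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Learning Product Graphs from Smooth Signals:\\ Short Proofs and a Corrected Error Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Multiway data can often be modeled as signals on a product of small graphs, which must be learned from the data. Lodhi and Bajwa proposed to learn the factors by alternating linear programs. Their main theorem asserts two bounds, one on the error of the objective and one on the error of the estimated factors. We prove the first in a few lines, for every fixed graph. The second is false, so the theorem as a whole cannot be proved: each estimated factor is almost surely a single edge, whatever the sample size. We then give a short proof of a corrected statement. When the Laplacian in the objective is replaced by its square, a minimizer attains the asserted rate on every fixed connected graph. For growing sparse, well-conditioned factors of comparable size, it attains this rate in the per-node Frobenius norm under a degree constraint, and a matching lower bound shows that no estimator does better. One argument covers Kronecker, Cartesian and strong products of any number of factors.
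\end{abstract}

\section{Introduction}

Graph signal processing treats data as a function on the nodes of a graph. When the graph is unknown, it is commonly learned by looking for one on which the observations are smooth. For multiway data it is natural to look for a product of smaller graphs. Each observation on $n$ nodes then contains $n/n_k$ fibers along a factor with $n_k$ nodes, so $M$ observations should act like $nM/n_k$ samples for that factor.

The main theorem of Lodhi and Bajwa \cite[Theorem 1]{LB} is meant to make this precise for an algorithm based on linear programming. The aim of this paper is to prove that theorem as simply as possible. Half of it turns out to be false. We therefore prove the valid half, disprove the other, and prove a replacement for it.

\subsection{Prior work}

The relevant literature falls into three groups. The first learns unstructured graphs from smoothness. Daitch, Kelner and Spielman \cite{DKS} minimize $\sum_m\|Lx_m\|^2$ over Laplacians $L$, subject to degree constraints. Dong et al.\ \cite{Dong} minimize $\sum_m x_m^TLx_m$ with a trace constraint and a Frobenius penalty. Kalofolias \cite{Kal} observed that, without this penalty, all the weight goes to one edge. Our disproof is his observation applied to each factor.

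The second group proves error bounds for likelihood methods. Sun et al.\ \cite{Sun} and Lyu et al.\ \cite{Lyu} treat tensor normal data. For sparse factors they obtain $\sqrt{n_k\log n_k/(nM)}$ as an \emph{entrywise} rate, and their Frobenius rate is $\sqrt{n_k}$ times larger. Pavez \cite{Pavez} analyzes unstructured Laplacians through edgewise statistics. Closest to this paper are the works of Shi and Mishne \cite{SM1,SM2} on Cartesian and Kronecker graphs. They remark that simplified objectives, including that of \cite{LB}, are generally inconsistent. For a penalized likelihood estimator, they give rates that agree with ours up to the argument of the logarithm when the factors have comparable size. Their analysis is presented for two factors and one product at a time. It involves existence and uniqueness theorems, a tuned $\ell_1$ penalty and, in the Kronecker case, an induction.

The third group avoids the log-determinant through score matching \cite{Hyv,LDS}, also known for Gaussian data as the D-trace loss \cite{ZZ}. When the trace is fixed, this loss reduces to the objective of \cite{DKS}, and it is the loss we use. We also borrow the idea that sign constraints can replace a sparsity penalty \cite{SH,Mein}.

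\subsection{Our contributions}

We first prove the objective bound of \cite{LB} by one union bound over node pairs (Theorem~\ref{th:obj}). The proof needs neither tensor unfoldings nor the concentration lemma of \cite{Sun} on which \cite{LB} relies. Next we disprove the factor bound (Theorem~\ref{th:false}).

We then prove a corrected factor bound (Theorem~\ref{th:main}) and a matching lower bound (Theorem~\ref{th:lower}). The corrected bound needs no log-determinant, Taylor expansion, penalty, covering net or induction. The population loss is exactly quadratic in the Laplacian, and Birkhoff's theorem reduces the sampling error to finitely many matchings. We have not seen this reduction used for product graphs before.

\subsection{Notation and organization}

For a matrix $A$, we write $\|A\|$, $\|A\|_F$ and $\|A\|_1$ for the spectral, Frobenius and entrywise $\ell_1$ norms, and $\langle A,B\rangle=\tr(A^TB)$. Let $\nu(A)$ be the largest $\ell_1$ norm of a row or column of $A$. This norm is submultiplicative, and
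\begin{equation}\label{eq:nu}
\|A\|\le\nu(A),\qquad \|AB\|_1\le\nu(A)\|B\|_1,\qquad \|AB\|_1\le\|A\|_1\,\nu(B).
\end{equation}
Our $K$ and $M$ are the $K_0$ and $M_0$ of \cite{LB}, and $[K]=\{1,\dots,K\}$.

Sec.~\ref{sec:model} describes the model. Sec.~\ref{sec:lp} treats the linear program, Sec.~\ref{sec:sq} treats the corrected estimator, and Sec.~\ref{sec:conc} concludes. The proofs are in the appendices.

\section{Probabilistic Problem Formulation}\label{sec:model}

\subsection{Product graphs}

Fix $n_1,\dots,n_K\ge2$, and put $n=\prod_kn_k$ and $q_k=n/n_k$. Let $\cW_k$ be the set of symmetric nonnegative $n_k\times n_k$ matrices with zero diagonal whose entries sum to $n_k$.\footnote{This is the normalization used in \cite[Appendix A]{LB}. Without one, the zero matrix minimizes the objective.} This set is a simplex, and its vertices are the graphs with a single edge. Factors $W_k\in\cW_k$, with degree matrices $D_k=\diag(W_k\one)$, define a product graph with adjacency matrix $W$ and Laplacian
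\begin{equation}\label{eq:L}
L=\begin{cases}
\bigotimes_kD_k-\bigotimes_kW_k&\text{(Kronecker)},\\
\sum_kI\otimes\dots\otimes(D_k-W_k)\otimes\dots\otimes I&\text{(Cartesian)},\\
\bigotimes_k(I+D_k)-\bigotimes_k(I+W_k)&\text{(strong)}.
\end{cases}
\end{equation}
The trace of $L$ is $n$, $Kn$ or $(2^K-1)n$, respectively, whatever the factors are. Listing the $k$-th coordinate first, we have
\begin{equation}\label{eq:block}
W=W_k\otimes B_k+(\text{terms not involving }W_k),
\end{equation}
where $B_k$ is $\bigotimes_{j\ne k}W_j$, $I$ or $\bigotimes_{j\ne k}(I+W_j)$, respectively.

\subsection{Signal model}

Stars denote the true graph, whose factors also lie in the sets $\cW_k$. We observe independent signals $x_1,\dots,x_M\sim\mathcal N(0,\Sigma)$ with $\Sigma=(L^*)^\dagger$, and set $S=M^{-1}\sum_mx_mx_m^T$. For a failure probability $\delta\in(0,1)$, define
\[
\ell_k=\log\frac{n_k}{\delta},\qquad
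\epsilon_k=\sqrt{\frac{\ell_k}{q_kM}},\qquad
\epsilon=\max_k\epsilon_k,\qquad
\gamma_k=\sqrt{\frac{n_k\log n_k}{nM}}.
\]
Here $\gamma_k$ is the rate asserted in \cite{LB}. It has the same order as $\epsilon_k$ when $\delta$ is fixed or is a fixed negative power of $n_k$.

Call a product graph \emph{$(\lambda,\kappa,d)$-admissible} if
\begin{itemize}
\item the second smallest eigenvalue of its Laplacian is at least $\lambda>0$;
\item every weighted degree of every factor is at most $\kappa$ (so $\kappa\ge1$);
\item its $k$-th factor has at most $dn_k$ nonzero entries, for every $k$.
\end{itemize}
Every connected product graph is admissible for some $\lambda$, with $\kappa=d=\max_kn_k$. Below, $c$ and $C$ denote positive constants that depend only on $K,\lambda,\kappa,d$ and may change from line to line.

\subsection{Two classical tools}

The Hanson--Wright inequality \cite[Theorem 1.1]{RV} provides an absolute constant $c_0$ with the following property. For a standard Gaussian vector $\xi$, a square matrix $A$ and $u>0$, we have $|\xi^TA\xi-\tr A|\le c_0(\|A\|_F\sqrt u+\|A\|u)$ with probability at least $1-2e^{-u}$. Take $A=M^{-1}I_M\otimes\Sigma^{1/2}H\Sigma^{1/2}$ for a fixed matrix $H$. Then, with the same probability,
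\begin{equation}\label{eq:HW}
|\langle S-\Sigma,H\rangle|\le c_0\|\Sigma\|\Big(\|H\|_F\sqrt{u/M}+\|H\|\,u/M\Big).
\end{equation}

The substochastic form of Birkhoff's theorem \cite[Sec.~3.2]{HJ} states that a nonnegative square matrix $A$ with $\nu(A)\le1$ is a convex combination of $0$--$1$ matrices that have at most one nonzero entry in each row and column.

\section{Learning Product Graphs by Linear Programs}\label{sec:lp}

The objective of \cite{LB} and its population version are
\[
f(W)=\frac{\alpha}{M}\sum_mx_m^TLx_m=\alpha\langle S,L\rangle,\qquad \bar f(W)=\alpha\langle\Sigma,L\rangle,
\]
where $\alpha>0$. One outer iteration of their algorithm, B-PGL, minimizes $f$ over each $W_k\in\cW_k$ in turn. As in their proof, we take these minimizations to be exact.

Their Theorem 1 concerns the Kronecker product with $\alpha\le\gamma_k$. It makes two claims about the estimates after each outer iteration, both with high probability as $nM/n_k\to\infty$:
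\begin{align}
\Big|\min_{W_k}f-\min_{W_k}\bar f\Big|&=O\Big(n_k\gamma_k^2\big(1+\|\widehat B_k-B_k^*\|_F\big)\Big),\tag{A}\\
\|\hW_k-W_k^*\|_F&=O(\gamma_k).\tag{B}
\end{align}
In (A) the other factors are held at their current estimates. Their Theorems 2 and 3 assert (B), and variants of (A), for the other two products. The statements do not say whether the implied constants may depend on the graph, so we treat both readings. In each, the constants may depend on the failure probability.

\subsection{Error of the objective}

The following theorem, proved in Appendix~\ref{app:obj}, establishes (A).

\begin{theorem}\label{th:obj}
Consider any of the three products, and let $u=\log(n^2/\delta)$. With probability at least $1-\delta$, all choices of factors $W_k\in\cW_k$ satisfy
\begin{equation}\label{eq:obj}
|f(W)-\bar f(W)|\le c_0\,\alpha\|\Sigma\|\tr(L^*)\Big(\sqrt{u/M}+u/M\Big).
\end{equation}
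In particular, \textup{(A)} holds for every fixed graph, at every iteration and from every initialization.
\end{theorem}

\begin{remark}\label{rem:A}
If the constant must be uniform over graphs with given $\lambda$ and $\kappa$, then (A) is false as written. It becomes true, for $\epsilon_k\le1$ and data-independent initialization, once $f$ and $\bar f$ are divided by $q_k$. The mode-$k$ sample covariance of \cite{Lyu} carries this normalization, while that of \cite{LB} does not. Appendix~\ref{app:A} proves both assertions.
\end{remark}

\subsection{Error of the factors}

Claim (B) fails under either reading. The proof is in Appendix~\ref{app:false}.

\begin{theorem}\label{th:false}
Let the true graph be a connected Kronecker, Cartesian or strong product, and initialize B-PGL in $\prod_k\cW_k$ independently of the data. For every $M\ge1$ and $\alpha>0$, almost surely every update returns a single edge. Consequently, if $n_k\ge3$, then after every outer iteration
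\[
\|\hW_k-W_k^*\|_F\ge\sqrt2\,\omega_k,
\]
where $\omega_k$ is the smallest positive entry of $W_k^*$.
\end{theorem}

For example, for the product of two triangles with edge weights $1/2$, the error of each factor is exactly $\sqrt3$ for every $M$.

\begin{remark}
The argument in \cite[Appendix A]{LB} needs a linear function of $W_k-W_k^*$ to be positive on a sphere centered at zero, which is impossible. The trace inequalities used there require $W_k-W_k^*$ and $D_k-D_k^*$ to be positive semidefinite, but both matrices have trace zero.
\end{remark}

\begin{remark}
A data-dependent initialization does not rescue (B). Take the Kronecker product of two triangles, each with edge weights $1,\frac14,\frac14$. Then $\bar f(W^*)=\alpha\tr(\Sigma L^*)=8\alpha$. Move all the weight of either factor to its heavy edge. The resulting product has edges on only six nodes, so its Laplacian $L$ has rank at most $5$. Also $L\preceq\frac32L^*$, so $\bar f\le\frac32\cdot5\alpha=7.5\alpha$. By continuity and \eqref{eq:obj}, with probability tending to one the same move strictly lowers $f$ throughout a fixed neighborhood of the truth. No update can then end in that neighborhood.
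\end{remark}

\section{Learning Product Graphs with the Squared Laplacian}\label{sec:sq}

We now replace $L$ by $L^2$, and consider
\[
g(W)=\frac1M\sum_m\|Lx_m\|^2=\langle S,L^2\rangle .
\]
Call a tuple of factors \emph{feasible} if each $W_k$ lies in $\cW_k$ and has weighted degrees at most $\kappa$. The feasible set is compact, so $g$ has a minimizer. For $\kappa=\max_kn_k$ the degree constraint is void, and the feasible set is that of \cite{LB}.

\subsection{Error bound for all three products}

The corrected form of (B) is proved in Appendix~\ref{app:main}.

\begin{theorem}\label{th:main}
Let the true graph be a $(\lambda,\kappa,d)$-admissible Kronecker, Cartesian or strong product, and let $\epsilon\le1$. With probability at least $1-\delta$, all feasible tuples $\hW$ and $W'$ with $g(\hW)\le g(W')$ satisfy
\begin{equation}\label{eq:main}
\max_k\frac{\|\hW_k-W_k^*\|_F}{\sqrt{n_k}}\le C\Big(\epsilon+\frac{\|L'-L^*\|_F}{\sqrt n}\Big).
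\end{equation}
If both tuples agree with the truth outside the $k$-th factor, then $\epsilon$ may be replaced by $\epsilon_k$. In particular, taking $W'=W^*$, every minimizer of $g$ satisfies $\|\hW_k-W_k^*\|_F\le C\sqrt{n_k}\,\epsilon$ for all $k$.
\end{theorem}

\begin{remark}
For a fixed connected graph, the last bound is exactly (B). For growing factors of comparable size, it is (B) in the per-node norm $\|\cdot\|_F/\sqrt{n_k}$. The only condition on the sample size is $\epsilon\le1$. With three or more such factors, the per-node error therefore tends to zero even when $M=1$.
\end{remark}

\subsection{Convergence properties}

Minimizing $g$ over one factor is a convex quadratic program. For Cartesian graphs, and for $K=1$, the joint problem is convex as well. For the other two products, we do not claim that alternating minimization finds a global minimizer.

Alternating minimization does not increase $g$, however, so \eqref{eq:main} holds after every outer iteration with $W'$ equal to the initial point. For a fixed connected graph, an initial point with error $O(M^{-1/2})$ is easy to find. By \eqref{eq:block}, each off-diagonal entry of $W_k^*$ is $-1/q_k$ times the entry sum (Kronecker) or the trace (otherwise) of the corresponding block of $L^*$. Apply this linear map to $S^\dagger$ instead, and project onto the feasible set. The central limit theorem and smoothness of inversion on $\one^\perp$ give $S^\dagger-L^*=O(M^{-1/2})$ in probability, and the projection is nonexpansive. From this start, (B) holds after every outer iteration.

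\subsection{Sample complexity}

The factor $\sqrt{n_k}$ in Theorem~\ref{th:main} cannot be removed by any estimator, even one that knows the other factors. The proof is in Appendix~\ref{app:lower}.

\begin{theorem}\label{th:lower}
Take any $(\lambda,\kappa,d)$-admissible product graph with $n_k\ge16$ even, and suppose $\gamma_k\le1$. For every estimator $\hW_k$, the $k$-th factor can be replaced by some $W_k^*\in\cW_k$ such that the resulting graph is $(\lambda/2,\kappa,d+1)$-admissible and, for data drawn from it,
\[
\Pr\Big(\|\hW_k-W_k^*\|_F\ge c\sqrt{n_k}\,\gamma_k\Big)\ge\frac12 .
\]
The constant $c$ does not depend on $d$.
\end{theorem}

Products of normalized complete graphs on at least three nodes have $\kappa=1$ and $\lambda\ge1/2$. Hence no estimator satisfies (B) with a constant that depends only on $K,\lambda,\kappa$. Products of normalized nonbipartite Ramanujan graphs \cite{LPS} have bounded $d$ as well. Thus the rate of Theorem~\ref{th:main} for the largest factor is optimal, including its logarithm.

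\section{Conclusion}\label{sec:conc}

The main theorem of \cite{LB} consists of an objective bound, which follows from a union bound over node pairs, and a factor bound, which is false. Squaring the Laplacian restores the factor bound, in a form that is optimal for factors of comparable size and has one short proof for all three products. This supports the idea in \cite{LB} that a trace constraint can take the place of the log-determinant. We have not determined the best rate for a factor much smaller than the others when all are unknown, nor whether alternating minimization of $g$ succeeds from an arbitrary start.

\appendices

\section{Proof of Theorem~\ref{th:obj}}\label{app:obj}

For nodes $v<w$, let $H_{vw}=(e_v-e_w)(e_v-e_w)^T$, so that $\|H_{vw}\|=\|H_{vw}\|_F=2$. By a union bound, \eqref{eq:HW} holds for all these matrices with probability at least $1-n^2e^{-u}=1-\delta$. Every product Laplacian equals $\sum_{v<w}W_{vw}H_{vw}$, with nonnegative weights that sum to $\tr(L^*)/2$. This gives \eqref{eq:obj}.

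Two minima differ by at most $\sup|f-\bar f|$. For a fixed graph and $\alpha\le\gamma_k$, this supremum is $O(1/M)$ by \eqref{eq:obj}. Since $n_k\gamma_k^2$ is a constant multiple of $1/M$, (A) follows. \qed

\section{Proof of Theorem~\ref{th:false}}\label{app:false}

Condition on the initialization. Consider the finitely many tuples in which each factor is either its initial value or a single edge. Take two of them that differ in exactly one factor. Their Laplacians are distinct by \eqref{eq:block}, since $B_k\ne0$, and both annihilate $\one$. The difference of their objective values is therefore a nonzero polynomial on $(\one^\perp)^M$. The data have a density on this space because the true graph is connected. So, almost surely, no such pair has equal objective values.

The objective is affine in each factor. An affine function with distinct values at the vertices of a simplex has a unique minimizer, which is a vertex. By induction, every update returns a single edge.

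Finally, the factors of a connected product are connected. If $n_k\ge3$, then $W_k^*$ has at least two edges, and $\hW_k$ misses one of them. \qed

\section{Proof of Theorem~\ref{th:main}}\label{app:main}

The only probabilistic step is the following lemma.

\begin{lemma}\label{lem}
Let $\|\Sigma\|\le1/\lambda$ and $\epsilon\le1$, and fix $n_k\times n_k$ matrices $A_k^*$ with $\nu(A_k^*)\le1$. With probability at least $1-\delta/(4K^2)$, all matrices $A_k$ with $\nu(A_k)\le1$ satisfy
\[
\Big|\Big\langle S-\Sigma,\ \bigotimes_kA_k-\bigotimes_kA_k^*\Big\rangle\Big|\le C\sum_kq_k\epsilon_k\|A_k-A_k^*\|_1 .
\]
\end{lemma}

\begin{proof}
Call a matrix a \emph{signed matching} if its entries lie in $\{0,\pm1\}$ and each row and column has at most one nonzero entry. At most $(2n_k^2)^t$ signed matchings of size $n_k\times n_k$ have $t$ nonzero entries.

Choose a nonempty set $T\subseteq[K]$ and, for each $k\in T$, a signed matching $P_k$ with $t_k=\|P_k\|_1\ge1$. Let $H_T$ be the Kronecker product with $P_k$ in the positions $k\in T$ and $A_k^*$ elsewhere. All its factors have spectral norm at most $1$. Hence $\|H_T\|\le1$, and $\|H_T\|_F^2\le q_kt_k$ for every $k\in T$. Apply \eqref{eq:HW} with $u=b\sum_{k\in T}t_k\ell_k$, where $b=3K+7$. By subadditivity of the square root,
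\begin{equation}\label{eq:match}
|\langle S-\Sigma,H_T\rangle|
\le C\sum_{k\in T}\Big(\sqrt{q_kt_k}\sqrt{\frac{t_k\ell_k}{M}}+\frac{t_k\ell_k}{M}\Big)
=C\sum_{k\in T}q_k(\epsilon_k+\epsilon_k^2)\|P_k\|_1 .
\end{equation}
Since $2n_k^2e^{-b\ell_k}\le2^{3-b}\delta$, the probability that \eqref{eq:match} fails for some choice is at most
\[
2\sum_{T\ne\emptyset}\ \prod_{k\in T}\ \sum_{t\ge1}\big(2n_k^2e^{-b\ell_k}\big)^t\le2^{K+5-b}\delta\le\frac{\delta}{4K^2}.
\]
If some $P_k$ is zero, then $H_T=0$ and \eqref{eq:match} is trivial.

Fix data for which \eqref{eq:match} always holds. Apply Birkhoff's theorem to the entrywise absolute value of $(A_k-A_k^*)/2$, and restore the signs. This gives a random signed matching $P_k$ with
\[
A_k-A_k^*=2\,\E P_k,\qquad\|A_k-A_k^*\|_1=2\,\E\|P_k\|_1 .
\]
Take $P_1,\dots,P_K$ independent. Expanding the Kronecker product gives $\bigotimes_kA_k-\bigotimes_kA_k^*=\sum_{T\ne\emptyset}2^{|T|}\E H_T$. The right side of \eqref{eq:match} is linear in the numbers $\|P_k\|_1$, so averaging it and using $\epsilon_k\le1$ proves the lemma.
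\end{proof}

For a feasible tuple $W$, write
\[
\Delta=L-L^*,\qquad\Delta_k=W_k-W_k^*,\qquad R=\frac{\|\Delta\|_F}{\sqrt n},\qquad r_k=\frac{\|\Delta_k\|_F}{\sqrt{n_k}}.
\]

\emph{Step 1: the population loss.}
We have $\Sigma L^*=L^*\Sigma=I-\one\one^T/n$, $\Delta\one=0$ and $\tr\Delta=0$. Therefore
\[
\langle\Sigma,L^2-(L^*)^2\rangle=\tr(\Delta\Sigma\Delta)+2\tr\Delta=\tr(\Delta\Sigma\Delta).
\]
The columns of $\Delta$ lie in $\one^\perp$, where the eigenvalues of $L^*$ are between $\lambda$ and $2(1+\kappa)^K$. Hence
\begin{equation}\label{eq:pop}
cnR^2\le\langle\Sigma,L^2-(L^*)^2\rangle\le CnR^2 .
\end{equation}

\emph{Step 2: $r_k\le CR$.}
For Cartesian and strong products, consider the pairs of nodes that differ only in coordinate $k$. They contribute $q_k\|\Delta_k\|_F^2$ to $\|\Delta\|_F^2$, so $r_k\le R$.

For the Kronecker product, let $\Omega$ be the support of $B_k^*$, so that $|\Omega|\le d^{K-1}q_k$. The entries of $B_k^*$ on $\Omega$ sum to $q_k$, and those of $B_k$ sum to $\theta q_k$ for some $\theta\in[0,1]$. Summing each block of $W_k^*\otimes B_k^*-W_k\otimes B_k$ over $\Omega$ gives $q_kN$, where $N=W_k^*-\theta W_k$. By Cauchy--Schwarz,
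\[
\|N\|_F\le\frac{\sqrt{|\Omega|}}{q_k}\,\|\Delta\|_F\le C\sqrt{n_k}\,R .
\]
The entries of $N$ on the support of $W_k^*$ sum to at least $(1-\theta)n_k$, so $1-\theta\le\sqrt{d/n_k}\,\|N\|_F$. Since $\|W_k\|_F^2\le\kappa n_k$, we obtain
\[
\|\Delta_k\|_F\le\|N\|_F+(1-\theta)\|W_k\|_F\le(1+\sqrt{d\kappa})\|N\|_F\le C\sqrt{n_k}\,R .
\]

\emph{Step 3: the sampling error.}
By \eqref{eq:L}, $L^2$ is a signed sum of at most $4K^2$ terms $\bigotimes_kA_k$. In each term, $A_k$ is a product of two matrices from the list $I,\ D_k,\ W_k,\ I+D_k,\ I+W_k$. Let $A_k^*$ be its value at the truth. From \eqref{eq:nu} and $\|D_k-D_k^*\|_1\le\|\Delta_k\|_1$, we get
\[
\nu(A_k),\ \nu(A_k^*)\le(1+\kappa)^2,\qquad\|A_k-A_k^*\|_1\le2(1+\kappa)\|\Delta_k\|_1 .
\]
The entries of $\Delta_k$ sum to zero, and the negative ones lie in the support of $W_k^*$. Thus $\|\Delta_k\|_1\le2\sqrt{dn_k}\,\|\Delta_k\|_F=2\sqrt d\,n_kr_k$. Apply Lemma~\ref{lem} to each term, after dividing $A_k$ and $A_k^*$ by $(1+\kappa)^2$. With probability at least $1-\delta$, every feasible tuple satisfies
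\begin{equation}\label{eq:dev}
|\langle S-\Sigma,L^2-(L^*)^2\rangle|\le Cn\sum_k\epsilon_kr_k\le Cn\epsilon R .
\end{equation}

\emph{Conclusion.}
Combining \eqref{eq:pop} and \eqref{eq:dev} gives
\[
cR^2-C\epsilon R\le\frac{g(W)-g(W^*)}{n}\le CR^2+C\epsilon R .
\]
Let $\widehat R$ and $R'$ be the values of $R$ at $\hW$ and $W'$. If $g(\hW)\le g(W')$, then $c\widehat R^2-C\epsilon\widehat R\le CR'^2+C\epsilon R'$, so $\widehat R\le C(\epsilon+R')$. Step 2 now gives \eqref{eq:main}. If only the $k$-th factor differs from the truth, the sum in \eqref{eq:dev} has a single nonzero term, and $\epsilon_k$ replaces $\epsilon$. \qed

\section{Proof of Theorem~\ref{th:lower}}\label{app:lower}

We use the standard distance-based form of Fano's method \cite{DW}. Mark the given graph with a superscript $0$, and put $h=n_k/2$. For a permutation $\pi$ of $[h]$, let $P_\pi\in\cW_k$ be the adjacency matrix of the matching that joins $i$ to $h+\pi(i)$. Replace the $k$-th factor by
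\[
W_k^\pi=(1-\tau)W_k^0+\tau P_\pi,\qquad\tau=a\gamma_k,
\]
where $a\in(0,1/2]$ is chosen below. The Laplacian is affine in this factor. Hence $L^\pi\succeq L^0/2$, and the new graph is $(\lambda/2,\kappa,d+1)$-admissible. Also, $\Delta=L^\pi-L^0$ satisfies $\|\Delta\|\le4(1+\kappa)^K\tau$.

The Kullback--Leibler divergence of the data under $L^\pi$ from the data under $L^0$ is at most the symmetrized divergence, which equals
\[
\frac M2\tr\big(\Delta(L^0)^\dagger\Delta(L^\pi)^\dagger\big)\le\frac{Mn\|\Delta\|^2}{\lambda^2}\le Ca^2n_k\log n_k .
\]
Here $C$ does not depend on $d$.

Say that an estimate \emph{hits} $\pi$ if its Frobenius distance from $W_k^\pi$ is less than $\tau\sqrt{h/2}$. Since $\|P_\pi-P_\sigma\|_F^2=4\,|\{i:\pi(i)\ne\sigma(i)\}|$, two permutations hit by the same estimate agree in at least $t=\lceil h/2\rceil$ places. So any estimate hits at most a fraction $\binom ht(h-t)!/h!=1/t!$ of the permutations.

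Draw $\pi$ uniformly. Let $p$ be the probability of a hit when the data come from $L^\pi$. When they come from $L^0$, independently of $\pi$, this probability is at most $1/t!$. The data processing inequality, applied to the indicator of a hit, gives
\[
p\log t!-\log2\le Ca^2n_k\log n_k .
\]
For $n_k\ge16$, we have $\log t!\ge4\log2$ and $\log t!\ge\frac t2\log t\ge\frac1{16}n_k\log n_k$. A small enough constant $a$ therefore gives $p\le1/2$. For some $\pi$, the error is then at least $\tau\sqrt{h/2}=\frac a2\sqrt{n_k}\,\gamma_k$ with probability at least $1/2$. \qed

\section{Proof of Remark~\ref{rem:A}}\label{app:A}

\emph{The normalized bound holds uniformly.}
Write $q=q_k$. By Theorem~\ref{th:false}, every factor is a single edge after an outer iteration, so $\|\widehat B_k\|_F=2^{-(K-1)/2}q$. Since $\|B_k^*\|_F\le\sqrt{\kappa^{K-1}q}$, it follows that $q\le C(1+\|\widehat B_k-B_k^*\|_F)$.

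In \eqref{eq:obj} we have $u\le2\ell_k+2\log q$. Using $\ell_k\ge\log2$, $\log q\le\sqrt q$ and $\epsilon_k\le1$, we get
\[
\sqrt{u/M}\le Cq\epsilon_k,\qquad u/M\le2q\epsilon_k^2+2\sqrt{q/M}\le Cq\epsilon_k .
\]
As $\alpha\le\gamma_k\le\epsilon_k$, \eqref{eq:obj} yields
\[
q^{-1}\sup|f-\bar f|\le Cn_k\epsilon_k^2\,q\le Cn_k\epsilon_k^2\big(1+\|\widehat B_k-B_k^*\|_F\big),
\]
where $C$ depends only on $K,\lambda,\kappa$.

\emph{The unnormalized bound does not.}
Take the Kronecker product of normalized complete graphs with $n_1=3$ and $n_2=q\ge3$. Let $k=1$ and $\alpha=\gamma_1$. By symmetry, $\langle\Sigma,H_{vw}\rangle$ is the same for all pairs that differ in both coordinates. So $\bar f$ is constant, and equals $\bar f(W^*)=\alpha(n-1)$.

Start B-PGL from two fixed single edges. The initial Laplacian $L$ has rank $2$, so $x_m^TLx_m$ is a nonnegative combination of two independent $\chi_1^2$ variables. Its mean is $n-1$, and its variance is therefore at least $(n-1)^2$. By the central limit theorem, for all large $M$ the initial value of $f$ is below $\alpha(n-1)(1-M^{-1/2})$ with probability at least $0.15$. The algorithm never increases $f$. On this event, the left side of (A) is thus at least $\alpha(n-1)/\sqrt M\ge\sqrt q/M$.

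On the other hand, $\|\widehat B_1-B_1^*\|_F\le2q$, so the expression inside $O(\cdot)$ in (A) is at most $8/M$. The implied constant must be at least $\sqrt q/8$. \qed

\end{document}
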